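# On-Line Gossip Learning with Local Decision Rules: A Classification of the Cost Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the online learning gossip algorithm (OLGA), each agent learns the weight of its own binary expert by polling every other agent with probability $p$. The algorithm is defined for any differentiable cost, but it has been analyzed for the quadratic cost only. We study it for all smooth, convex, classification-calibrated costs. Apart from the quadratic case, OLGA is consistent exactly when $p=1/2$ and the cost is exponential, possibly two-sided. Among nondecreasing costs there is a dichotomy, valid for every $0<p<1$. With an exponential cost, the mean field is a gradient for a suitable metric. With any other, it can approximate an arbitrary vector field on an attracting invariant manifold. In particular, for the logistic cost there is a strictly convex problem on which OLGA cycles forever with positive probability, from every initial point and for all Robbins–Monro step sizes.**

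***Keywords*—online statistical learning; gossip algorithm; surrogate cost; stochastic approximation; invariant manifold**

## I. Introduction

When a classifier is a weighted vote of experts held by different processors, computing a gradient requires consulting the whole network. Bianchi, Clémençon, Morral and Jakubowicz [1] reduce this traffic with an algorithm called OLGA. Each agent adds its own vote to an unbiased estimate of the other votes, obtained from a random poll, and takes a gradient step as if the total were exact. They write the update for a general cost and prove convergence for the quadratic one, observing that their analysis depends on this choice [1, Remark 3].

Classifiers are more often trained with the logistic or the exponential cost. We therefore ask for which costs OLGA finds the optimal weights, and for which costs it converges at all. One might expect a non-quadratic cost merely to displace the limit. In fact there may be no displacement, and there may be no limit.

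Several lines of work come close to this question. Sampling a few attributes per example suffices for least squares [2], whereas a hard cap on their number limits the precision attainable with some other costs [3]. Those lower bounds concern information and do not describe the behavior of an algorithm. Dropout also feeds a subsampled sum to a nonlinear cost, but for linear models it remains a stochastic gradient method for a convex objective [4], [5]. The closest convergence result is that of Castiglia et al. [6] on vertical federated learning, where each party combines its own exact output with compressed outputs of the others. They bound the average squared gradient up to a term proportional to the compression error, and obtain convergence when that error is driven to zero. This leaves open what happens at a fixed communication rate.

Spurious attractors are known in min-max optimization [7], and Andrade, Frongillo and Piliouras [8] show that replicator dynamics can approximate any flow over a finite horizon. In those works the conflict between the players can be designed. Here the agents share one convex risk, the cost is fixed in advance, and only the data distribution may be chosen. Moreover, the dynamics we construct are attracting and last forever. Our proof follows the method of realizing vector fields on invariant manifolds developed by Poláčik [9] and Vakulenko [10]. The new ingredient is a degenerate equilibrium of OLGA that can be unfolded by perturbing the data alone.

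Section II sets out the model. Section III determines the consistent costs, and Section IV treats those that produce arbitrary dynamics. Section V concludes, and all proofs are given in the Appendix.

## II. Background

Throughout, $p\in(0,1)$, $q=1-p$ and $\kappa=q/p$. A matrix is *Hurwitz* if its eigenvalues have negative real parts.

### A. Objective

We use the mixture of experts model of [1, Remark 1]. A random input $X$ has a label $Y\in\{\pm1\}$. Agent $v\in\{1,\dots,N\}$ holds a fixed classifier $\bar h_v$ with values in $\{\pm1\}$, and a weight $\theta_v\in\mathbb R$. Put $Z_v=Y\bar h_v(X)$ and let $\mu$ be the law of $Z$. Every law on $\{\pm1\}^N$ arises in this way. The agents seek to minimize
$$R_\mu(\theta)=\mathbb E\,\varphi(-\langle\theta,Z\rangle).$$

**Assumption 1.** *The cost $\varphi:\mathbb R\to[0,\infty)$ is convex and $C^\infty$, and $\varphi'(0)>0$.*

For convex costs, the last condition is classification calibration [11]. We set $\psi(m)=\varphi'(-m)$, so that $\psi$ is nonincreasing and $\psi(0)>0$.

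### B. The Algorithm and its Mean Field

Let $\xi_1,\dots,\xi_N$ be independent of each other and of $Z$, each equal to $1/p$ with probability $p$ and to $0$ otherwise. They have mean $1$ and variance $\kappa$. OLGA [1, Eq. (4)] reads
$$\theta_{t+1,v}=\theta_{t,v}+\gamma_t\,Z_v\,\psi\Big(\theta_{t,v}Z_v+\sum_{w\ne v}\xi_w\theta_{t,w}Z_w\Big),$$
with an independent copy of $(Z,\xi)$ for each pair $(t,v)$.

**Assumption 2.** *The steps $\gamma_t>0$ are deterministic, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.*

Both assumptions are in force from now on. The *mean field* of the algorithm is
$$F_v^\mu(\theta)=\mathbb E\Big[Z_v\,\psi\Big(\theta_vZ_v+\sum_{w\ne v}\xi_w\theta_wZ_w\Big)\Big].\tag{1}$$
Its zeros are called *equilibria*. Since (1) is linear in $\mu$, it also defines $F^\sigma$ for signed measures $\sigma$. If $\varphi$ is quadratic, or if one takes $p=1$, then $F^\mu=-\nabla R_\mu$.

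**Remark 1.** (COMPARISON WITH DROPOUT.) *Replacing $\theta_vZ_v$ by $\theta_vZ_v/p$ in (1) gives the negative gradient of the convex function $\mathbb E\,\varphi(-\sum_w\xi_w\theta_wZ_w)$. The cycles found below thus come from the fact that each agent counts its own vote exactly.*

## III. Consistent Costs

We begin with the cost used by AdaBoost. Define
$$g(s)=\frac12\log\frac{q+pe^{s/p}}{q+pe^{-s/p}},\qquad V(\theta)=\log R_\mu(g(\theta))+\sum_v\int_0^{\theta_v}\tanh(s-g(s))\,g'(s)\,ds,$$
where $g$ acts on vectors coordinatewise.

**Theorem 1.** (A HIDDEN POTENTIAL) *Let $\varphi(m)=e^m$. For every $\mu$ there are smooth functions $K_v>0$ such that $F_v^\mu=-K_v\,\partial_vV$. Almost surely on the event that $(\theta_t)$ is bounded, it converges to the set of equilibria. Moreover:*

*(a) If $p=1/2$, the equilibria are exactly the minimizers of $R_\mu$.*

*(b) If $p>1/2$ and no $Z_v$ is almost surely constant, there is exactly one equilibrium.*

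*(c) If $p<1/2$, some law with full support on $\{\pm1\}^2$ has at least three equilibria.*

At $p=1/2$ the proof gives $F_v^\mu=-\big(\prod_{w\ne v}\cosh\theta_w\big)\partial_vR_\mu$. The gradient estimate is biased, but the bias only rescales each coordinate.

Call $(\varphi,p)$ *consistent* if, for all $N$ and $\mu$, the equilibria are the minimizers of $R_\mu$. Call $\varphi$ *hyperbolic* if $\varphi(m)=ae^{cm}+be^{-cm}+\text{const}$, with $a>b\ge0$ and $c>0$. Hyperbolic costs reduce to the exponential one. Indeed, let $\check\mu$ be the law of $-Z$ and $\tilde\mu=(a\mu+b\check\mu)/(a+b)$. Then
$$F^\mu(\theta)=c(a+b)F^{\tilde\mu}_{\exp}(c\theta),\qquad R_\mu(\theta)=(a+b)R^{\exp}_{\tilde\mu}(c\theta)+\text{const}.\tag{2}$$

**Theorem 2.** (CONSISTENCY) *The pair $(\varphi,p)$ is consistent if and only if either $\varphi$ is quadratic, or $\varphi$ is hyperbolic and $p=1/2$.*

## IV. Universal Costs

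Let $\mathbb B$ denote the closed unit ball of $\mathbb R^d$. We say that $(\varphi,p)$ is *universal* if the following holds for all $d,r\ge1$, all $\eta>0$, and every smooth vector field $G$ on $\mathbb B$ pointing strictly inward at the boundary. There are an integer $N$, a law $\mu$, an embedding $\Phi:\mathbb B\to\mathbb R^N$, a constant $\tau>0$ and an inward pointing field $\tilde G$ such that:

1. $\|\tilde G-G\|_{C^r}<\eta$ and $F^\mu\circ\Phi=\tau\,D\Phi\,\tilde G$.
2. Every compact set that is asymptotically stable for $\tilde G$, including $\mathbb B$ itself, is mapped by $\Phi$ to an asymptotically stable set of $F^\mu$.

Every behavior that survives $C^1$ perturbations then occurs in the mean field of OLGA. Examples are attracting cycles and hyperbolic strange attractors.

**Theorem 3.** (UNIVERSALITY) *Suppose that the functions $\varphi''$ and $\varphi^{(4)}$ are linearly independent. Then $(\varphi,p)$ is universal for every $p\in(0,1)$, and $\mu$ can be taken with full support on $\{\pm1\}^N$.*

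The construction uses groups of three experts who almost always agree. Polling noise pushes their three weights apart, and their rare disagreements pull the weights together. When the two effects balance, each triple behaves like a neuron with a quadratic nonlinearity. Small correlations between triples then act as connections. The hypothesis on $\varphi^{(4)}$ allows the two directions of each connection to be chosen independently.

**Corollary 1.** (TWO DICHOTOMIES) *Fix $p\in(0,1)$.*

*(a) A nondecreasing cost is universal if and only if it is not of the form $ae^{cm}+\mathrm{const}$.*

*(b) If the experts may take values in $\{\pm1,\pm2\}$, a cost is universal if and only if it is not quadratic.*

The next result concerns the random iterates themselves.

**Corollary 2.** (PERPETUAL CYCLING) *Under the hypothesis of Theorem 3, there are a law $\mu$ with full support and a nonconstant periodic orbit $\Gamma$ of $F^\mu$ with the following properties. Let $\mathcal E$ be the event that $(\theta_t)$ is bounded and that its set of accumulation points is $\Gamma$.*

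*(a) $\mathbb P(\mathcal E)\to1$ as $\operatorname{dist}(\theta_0,\Gamma)+\sum_t\gamma_t^2\to0$.*

*(b) If $\varphi'$ is bounded, then $\mathbb P(\mathcal E)>0$ for every $\theta_0$ and every step sequence.*

**Remark 2.** (LOGISTIC COST.) *For $\varphi(m)=\log(1+e^m)$ one has $\varphi^{(4)}=\varphi''(1-6\varphi'')$, so both parts of Corollary 2 apply. Full support makes $R_\mu$ strictly convex and coercive. The conclusion holds however close $p$ is to $1$.*

## V. Conclusion

The quadratic cost is the only one for which OLGA is consistent at every polling rate. Exponential costs join it at rate $1/2$ and keep a gradient structure at all other rates. Every other nondecreasing cost satisfying Assumption 1 allows arbitrary dynamics.

Theorem 3 is a worst-case statement. Its invariant manifolds are small, the motion on them is slow, and we make no claim about typical data. For binary experts, one family is left undecided as regards universality: the non-monotone costs $ae^{cm}+be^{-cm}+k_1m+k_0$ with $k_1\neq0$. These costs are inconsistent by Theorem 2.

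## Appendix - Technical details

We use three standard results.

**(T1) Limit sets** [12, Sections 4–6]. Consider a stochastic approximation with a smooth mean field, steps as in Assumption 2, and martingale noise that is bounded on compact sets. Almost surely on the event that the iterates are bounded, their limit set is nonempty, compact, invariant and internally chain transitive. It consists of equilibria if there is a strict Lyapunov function whose values at equilibria form a set with empty interior.

**(T2) Center manifolds** [13]. Let $\dot x=f_1(x,y,\alpha)$, $\dot y=Ay+f_2(x,y,\alpha)$ be smooth, with parameter $\alpha$ and $A$ Hurwitz. Suppose that $f_1$, $D_{x,y}f_1$, $f_2$ and $Df_2$ vanish at the origin. For each finite $\ell$ there is a $C^\ell$ map $\Upsilon(x,\alpha)=O(|x|^2+|\alpha|^2)$ whose graph is locally invariant and exponentially attracting, in a neighborhood of the origin that does not depend on small $\alpha$.

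**(T3) Slow manifolds** [14]. Let $\dot x=\delta f_1(x,y,\delta)$, $\dot y=f_2(x,y,\delta)$ be $C^\ell$, with $\ell$ large enough in terms of $r$. Suppose that at $\delta=0$ the map $f_2$ vanishes on a smooth graph over $2\mathbb B$, along which $D_yf_2$ is Hurwitz. Over a neighborhood of $\mathbb B$, this graph continues to a family of graphs, $C^{r+1}$ in $(x,\delta)$, that are locally invariant and exponentially attracting for small $\delta>0$.

In (T2) and (T3), a compact set interior to the graph that is asymptotically stable within the graph is asymptotically stable in the ambient space [15].

### Proof of Theorem 1

As in [5], we use the fact that the expectation over independent masks factorizes. For $z=\pm1$,
$$\mathbb E\,e^{-\xi_wsz}=q+pe^{-sz/p}=C(s)e^{-g(s)z},\qquad C(s)^2=p^2+q^2+2pq\cosh(s/p),$$
with $C>0$. The function $g$ is odd, and
$$g'(s)=\frac{p+q\cosh(s/p)}{C(s)^2}=1+\frac{q(q-p)(\cosh(s/p)-1)}{C(s)^2}.\tag{3}$$
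Thus $g'>0$ and $g'(s)\to1/(2p)$ as $|s|\to\infty$, so $g$ is a diffeomorphism of $\mathbb R$.

Put $d_v=\theta_v-g(\theta_v)$. Since $Z_ve^{-d_vZ_v}=Z_v\cosh d_v-\sinh d_v$,
$$F_v^\mu(\theta)=\prod_{w\ne v}C(\theta_w)\ \mathbb E\big[(Z_v\cosh d_v-\sinh d_v)e^{-\langle g(\theta),Z\rangle}\big].$$
On the other hand, $\partial_vV=g'(\theta_v)\big[(\partial_v\log R_\mu)(g(\theta))+\tanh d_v\big]$. Hence $F_v^\mu=-K_v\partial_vV$ with
$$K_v=\frac{R_\mu(g(\theta))\cosh d_v}{g'(\theta_v)}\prod_{w\ne v}C(\theta_w).$$
So $V$ is a smooth strict Lyapunov function. Convergence follows from Sard's theorem and (T1).

(a) If $p=1/2$, then $g(s)=s$, $C=\cosh$ and $V=\log R_\mu$. The critical points of the convex function $R_\mu$ are its minimizers.

(b) In the variable $y=g(\theta)$ we have $V=\log R_\mu(y)+\sum_v\Omega(y_v)$, where $\Omega'(s)=\tanh(g^{-1}(s)-s)$. By (3), $\Omega'$ increases strictly from $-1$ to $1$. The function $\log R_\mu$ is convex, and is at least $-\langle y,\mathbb EZ\rangle$ by Jensen's inequality. Since $|\mathbb EZ_v|<1$, $V$ is strictly convex and coercive in $y$.

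(c) Let $Z_1$ be uniform. Independently, let $Z_2=-Z_1$ with probability $\epsilon$, and $Z_2=Z_1$ otherwise. At $\theta=(s,-s)$,
$$F_1^\mu=-F_2^\mu=C(s)\big[(1-\epsilon)\sinh(g(s)-s)-\epsilon\sinh(g(s)+s)\big].$$
By (3), $g(1)>1$, so this expression is positive at $s=1$ for a small $\epsilon>0$. It is negative for small $s>0$, because $g'(0)=1$. Being odd in $s$, it has at least three zeros. ∎

### An auxiliary block of experts

There is $m_0>0$ with $\psi(m_0)>0>\psi'(m_0)$. Otherwise $\psi$ would equal $\psi(0)$ on $[0,\infty)$, contradicting $\varphi\ge0$.

Fix $B>m_0$ and put $\beta=(B/n)\mathbf 1\in\mathbb R^n$, where $\mathbf 1=(1,\dots,1)$. For $u\in\{\pm1\}^n$ define
$$\psi_i(u)=\mathbb E\,\psi^{(i)}\Big(\sum_w\xi_w\beta_wu_w\Big).$$
The argument is bounded by $B/p$. It has mean $m=\langle\beta,u\rangle$, variance $\kappa B^2/n$, and third absolute central moment $O(n^{-3/2})$. Therefore, uniformly in $u$,
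$$\psi_i(u)=\psi^{(i)}(m)+\frac{\kappa B^2}{2n}\psi^{(i+2)}(m)+O(n^{-3/2}).\tag{4}$$
The possible values of $m$ form a grid of mesh $2B/n$ in $[-B,B]$.

**Lemma 1.** *Let $p\in(0,1]$. For all large $n$ there is a law $\nu$ with full support on $\{\pm1\}^n$ such that $F^\nu(\beta)=0$ and $DF^\nu(\beta)$ is Hurwitz. Moreover, $\sigma\mapsto F^\sigma(\beta)$ maps the signed measures onto $\mathbb R^n$.*

*Proof.* Let $\omega=m_0/B$, and let $\nu_\pm$ be the law of independent signs with mean $\pm\omega$. The law of large numbers and bounded convergence give, at the point $\beta$,
$$F_1^{\nu_\pm}\to\pm\omega\psi(\pm m_0),\qquad\partial_1F_1^{\nu_\pm}\to\psi'(\pm m_0),\qquad\partial_2F_1^{\nu_\pm}\to\omega^2\psi'(\pm m_0).$$
Both numbers $\psi(\pm m_0)$ are positive. Hence some mixture $\nu$ of $\nu_+$ and $\nu_-$, whose coefficients have positive limits, satisfies $F_1^\nu(\beta)=0$. By exchangeability, $F^\nu(\beta)=0$.

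The Jacobian has a common diagonal entry $J_1\to-\Delta$ and a common off-diagonal entry $J_2\to-\omega^2\Delta$, for some $\Delta>0$. Its eigenvalues $J_1-J_2$ and $J_1+(n-1)J_2$ are negative for large $n$.

The range of $\sigma\mapsto F^\sigma(\beta)$ is a subspace invariant under permutations. The point mass at $-\mathbf 1$ gives a nonzero multiple of $\mathbf 1$. For large $n$, the point mass at $(1,-1,\dots,-1)$ gives a vector with coordinates of both signs, since $\psi(-B)>0$. The range is therefore $\mathbb R^n$. ∎

### Proof of Theorem 2

Sufficiency follows from Theorem 1(a), from (2), and from $F^\mu=-\nabla R_\mu$ in the quadratic case.

Suppose that $(\varphi,p)$ is consistent, and take $n$ large and even. Lemma 1, applied with polling probability $1$, gives a law $\nu$ with full support such that $\nabla R_\nu(\beta)=0$. Draw $u\sim\nu$ and add an expert $Z_0$ with $\mathbb E[Z_0\mid u]=\chi(u)$, where $\chi$ is any function bounded by $1$.

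If $\mathbb E[\chi(u)\psi(\langle\beta,u\rangle)]=0$, then $(0,\beta)$ minimizes the risk. Consistency then gives $0=F_0(0,\beta)=\mathbb E[\chi\psi_0]$. By linear algebra, there is a constant $c_n$ with $\psi_0(u)=c_n\psi(\langle\beta,u\rangle)$ for all $u$.

Put $\lambda=\psi''(0)/\psi(0)$. Equation (4) at $m=0$ gives $c_n=1+\lambda\kappa B^2/(2n)+O(n^{-3/2})$. At the other grid points it then gives $\psi''(m)-\lambda\psi(m)=O(n^{-1/2})$. Letting $n\to\infty$ and then $B\to\infty$, we obtain $\varphi'''=\lambda\varphi'$.

If $\lambda<0$, then $\varphi'$ is a nonzero sinusoid, which convexity excludes. If $\lambda=0$, the cost is quadratic. If $\lambda>0$, convexity and $\varphi'(0)>0$ make it hyperbolic.

In the last case, take $N=2$ and $Z_1=Z_2$ with $\mathbb P(Z_1=1)=3/4$. After the reduction (2), this probability becomes some $\pi\in(1/2,1)$. The exponential risk is minimized at $(s,s)$, where $e^{4s}=\pi/(1-\pi)$. At that point,
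$$F_1=C(s)\big[\pi e^{-s-g(s)}-(1-\pi)e^{s+g(s)}\big],$$
which vanishes only if $g(s)=s$. Since $s>0$, equation (3) forces $p=1/2$. ∎

### Proof of Theorem 3

By hypothesis, $\psi'$ and $\psi'''$ are linearly independent. So are $\psi$ and $\psi''$, since a relation between them could be differentiated. Each independence is witnessed by a nonzero $2\times2$ determinant of values. By (4), we can therefore fix $B$, and then $n$ and $\nu$ as in Lemma 1, so that
$$(\psi_0,\psi_2)\ \text{ and }\ (\psi_1,\psi_3)\ \text{ are linearly independent pairs on }\{\pm1\}^n.\tag{5}$$
Since $\psi_1\le0$, it follows that $\mathbb E_\nu\psi_1<0$. Also $\mathbb E_\nu\psi_0^2>0$.

Append $k$ triples of agents to this block, so that $N=n+3k$. The integer $k$ will be specified after Lemma 3. Let $H_j$ be the plane of vectors supported on triple $j$ whose coordinates sum to zero. Put $\mathcal H=\bigoplus_jH_j$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. For $x_j\in H_j$, let $Q(x_j)$ be the projection onto $H_j$ of the coordinatewise square of $x_j$.

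The group $\mathfrak S_3^k$ permutes agents within triples, and its fixed space is $\mathcal H^\perp$. Let $\sigma$ be an invariant signed measure and let $\theta\in\mathcal H^\perp$. Then $F^\sigma$ is equivariant, so $F^\sigma(\theta)\in\mathcal H^\perp$. By Schur's lemma, $DF^\sigma(\theta)$ preserves $\mathcal H^\perp$ and acts on each $H_j$ as a scalar $\lambda_j$. Furthermore, there are scalars $a_j$ such that
$$\Pi F^\sigma(\theta+x)=\sum_j\big(\lambda_jx_j+a_jQ(x_j)\big)+O(|x|^3),\qquad x\in\mathcal H.\tag{6}$$
To check (6), consider the quadratic terms with values in $H_j$. Those not involving $x_j$ vanish on averaging over the $j$-th copy of $\mathfrak S_3$. Those bilinear in $(x_j,x_l)$ with $l\ne j$ vanish on averaging over the $l$-th copy. Finally, $\operatorname{Sym}^2H_j$ contains $H_j$ exactly once, so the remaining term is a multiple of $Q$.

**Lemma 2.** (A DEGENERATE EQUILIBRIUM) *For all small $\epsilon>0$ there are an invariant law $\mu_\epsilon$ with full support and an equilibrium $\theta^\epsilon$ of $F^{\mu_\epsilon}$ with the following properties. The block weights tend to $\beta$ as $\epsilon\to0$, and the weights of triple $j$ all equal $j\epsilon$. The Jacobian is Hurwitz on $\mathcal H^\perp$. In (6), $\lambda_j=0$ and $a_j>0$ for all $j$.*

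*Proof.* By (5), there is a function $\chi$ with $\mathbb E_\nu[\chi\psi_0]=0$ and
$$\alpha:=-\tfrac\kappa2\,\mathbb E_\nu[\chi\psi_2]>0.$$
We may scale $\chi$ to be as small as we wish.

Define $\mu_{b,\pi}$ as follows. The block has value $u\sim\nu$, and the triples are independent given $u$. With probability $\pi_j$, triple $j$ is uniform on $\{\pm1\}^3$. Otherwise it equals $(S_j,S_j,S_j)$, where $S_j$ is a sign with conditional mean $\chi(u)+b_j\psi_0(u)$. The resulting masses are polynomial in $(b,\pi)\in\mathbb R^{2k}$, so they define an invariant signed measure for all values of the parameters.

Give the block weights $\beta'$, and give triple $j$ weights $j\epsilon$. Let $f_j$ be the common value of the field on triple $j$. We solve
$$(F_{\rm block},f,\lambda)=0\tag{7}$$
for $(\beta',b,\pi)$, near the base point $(\beta',b,\pi,\epsilon)=(\beta,0,0,0)$.

At $\epsilon=0$, writing $\psi_i^{\beta'}$ for $\psi_i$ computed with weights $\beta'$, we have
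$$F_{\rm block}=F^\nu(\beta'),\qquad f_j=(1-\pi_j)\,\mathbb E_\nu\big[(\chi+b_j\psi_0)\psi_0^{\beta'}\big],\qquad\lambda_j=\pi_j\,\mathbb E_\nu\psi_1^{\beta'}.\tag{8}$$
Thus (7) holds at the base point. There, the derivative in $(\beta',b,\pi)$ is block triangular, with invertible diagonal blocks $DF^\nu(\beta)$, $(\mathbb E_\nu\psi_0^2)I$ and $(\mathbb E_\nu\psi_1)I$. The implicit function theorem gives a smooth solution $(\beta'(\epsilon),b(\epsilon),\pi(\epsilon))$, which defines $\mu_\epsilon$ and $\theta^\epsilon$.

To determine the signs of $\pi_j(\epsilon)$ and $a_j$, fix $(\beta',b,\pi)=(\beta,0,0)$ and give the triples arbitrary small weights $y\in\mathbb R^{3k}$. Let $v$ belong to triple $j$. Given $Z$, the contribution of the triples to the argument in (1) has mean $\langle y,Z\rangle$ and variance $\kappa(|y|^2-y_v^2)$. Hence
$$F_v=\mathbb E\Big[S_j\Big(\psi_0+\psi_1\langle y,Z\rangle+\tfrac12\psi_2\big(\langle y,Z\rangle^2+\kappa|y|^2\big)\Big)\Big]+\alpha y_v^2+O(|y|^3).$$
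The expectation is the same for the three agents of the triple, so $\Pi$ removes it. For these parameter values, therefore, $\lambda_j=2\alpha j\epsilon+O(\epsilon^2)$ and $a_j=\alpha+O(\epsilon)$.

Now differentiate $\lambda_j=0$ along the solution of (7). Using (8), we get
$$2\alpha j+\pi_j'(0)\,\mathbb E_\nu\psi_1=0.$$
So $\pi_j(\epsilon)>0$ for small $\epsilon>0$, and $\mu_\epsilon$ is a probability law with full support. By continuity, $a_j>0$.

Finally, if $\chi$ is replaced by $0$, the Jacobian on $\mathcal H^\perp$ at the base point is block diagonal, with blocks $DF^\nu(\beta)$ and $3(\mathbb E_\nu\psi_1)I$. It is Hurwitz, and remains so when we choose first $\chi$ and then $\epsilon$ small enough. ∎

Let $\mathcal L$ be the space of linear maps $\mathcal H\to\mathcal H$ whose diagonal blocks $H_j\to H_j$ are scalar. The off-diagonal blocks are unrestricted.

**Lemma 3.** (UNFOLDING) *For all small $\epsilon>0$ there are signed measures $\sigma_c$ and $\sigma_L$, depending linearly on $c\in\mathcal H$ and $L\in\mathcal L$, such that*
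$$F^{\sigma_c}(\theta^\epsilon)=c,\qquad F^{\sigma_L}(\theta^\epsilon)=0,\qquad\Pi DF^{\sigma_L}(\theta^\epsilon)|_{\mathcal H}=L.$$

*Proof.* By linearity it suffices to treat spanning sets. Write points of the cube as $(u,z)$, with $z\in\{\pm1\}^{3k}$.

*Constants.* For $c'\in\mathcal H$, take the measure with density $\psi_0(u)\langle c',z\rangle$ relative to $\nu\otimes\text{uniform}$. Its field at $\theta^\epsilon$ is an equivariant linear function of $c'$, so it lies in $\mathcal H$. At $\epsilon=0$ it equals $(\mathbb E_\nu\psi_0^2)c'$. This linear map is therefore invertible for small $\epsilon$.

*Diagonal blocks.* Consider the linear map $\sigma\mapsto(F_{\rm block},f,\lambda)$ on invariant signed measures, evaluated at $\theta^\epsilon$. At $\epsilon=0$ its first component depends only on the block marginal, and is onto by Lemma 1. The derivatives of $\mu_{b,\pi}$ in $b_j$ and $\pi_j$ have zero block marginal, and by (8) they supply the remaining $2k$ directions. The map is thus onto at $\epsilon=0$, and hence for small $\epsilon$. Take a preimage of $(0,0,\lambda)$.

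*Off-diagonal blocks.* Fix $j\ne l$, $e\in H_j$, $e'\in H_l$ and $u\in\{\pm1\}^n$. Let $\sigma$ be the product of the point mass at $u$ and the measure with density $\langle e,z\rangle\langle e',z\rangle$ relative to the uniform law.

At $\theta^\epsilon$, a component $F_v^\sigma$ or $\partial_wF_v^\sigma$ with no index in triple $j$ is linear in $e$ and unchanged when the coordinates of $e$ are permuted. It therefore vanishes. The same holds for triple $l$. Hence $F^\sigma(\theta^\epsilon)=0$, and the only nonzero entries of the Jacobian link triples $j$ and $l$.

Let $v$ be in triple $j$ and $w$ in triple $l$. A linear form on $H_j$ that is invariant under the transposition fixing $v$ is a multiple of $e_v$. Consequently
$$\partial_wF_v^\sigma=A_{jl}(u)\,e_ve'_w,\qquad\partial_vF_w^\sigma=A_{lj}(u)\,e_ve'_w,$$
with coefficients that do not depend on $v,w,e,e'$.

To compute them, let $y$ be the vector of weights of the triples, and write $\psi_i^\epsilon=\psi_i^{\beta'(\epsilon)}$. Differentiating (1) in $\theta_w$ produces a factor $\xi_w$, and $\mathbb E[\xi_wf(\xi_w)]=f(1/p)$ for any function $f$. Taylor's formula then gives
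$$\partial_wF_v^\sigma=\mathbb E\big[T\big(\psi_1^\epsilon(u)+\psi_2^\epsilon(u)M+\tfrac12\psi_3^\epsilon(u)M^2\big)\big]+O(\epsilon^3),$$
where $z$ is uniform and
$$T=\langle e,z\rangle\langle e',z\rangle z_vz_w,\qquad M=y_vz_v+\frac{y_wz_w}p+\sum_{i\ne v,w}\xi_iy_iz_i.$$
We have $\mathbb ET=e_ve'_w$, and $\mathbb E[TM]=0$ by parity. The square terms of $M^2$ contribute to $\mathbb E[TM^2]$ the amount
$$e_ve'_w\Big(y_v^2+\frac{y_w^2}{p^2}+\frac{|y|^2-y_v^2-y_w^2}p\Big).$$
The only cross terms that contribute pair $v$ or $w$ with another member of its own triple. Since $e$ and $e'$ sum to zero, these give $-2e_ve'_w(y_v^2+y_w^2/p)$.

Now exchange the roles of $v$ and $w$ and subtract. The coefficient of $y_w^2-y_v^2$ is $p^{-2}-2p^{-1}+1=\kappa^2$. Thus, as $\epsilon\to0$,
$$A_{jl}\to\psi_1,\qquad\frac{A_{jl}-A_{lj}}{\epsilon^2}\to\frac{\kappa^2(l^2-j^2)}2\,\psi_3.$$
By (5), $A_{jl}$ and $A_{lj}$ are linearly independent functions of $u$ for small $\epsilon>0$. A suitable linear combination over $u$ therefore has $(j,l)$ block $e\,e'^{\,T}$ and all other blocks zero. Such matrices span the off-diagonal part of $\mathcal L$. ∎

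We now complete the proof of Theorem 3.

*Step 1: approximation of $G$.* For $|s|<1/4$, let $\varsigma(s)=(1-\sqrt{1-4s})/2$. Then $\varsigma^2-\varsigma+s=0$, $|\varsigma|<1/2$, and $\varsigma^{(i)}(0)\ne0$ for all $i\ge1$.

We use a classical argument from neural network approximation [16]. If $\Lambda$ is an affine function, the $i$-th difference quotients of $s\mapsto\varsigma(s\Lambda(\zeta))$ at $s=0$ converge in $C^r(\mathbb B)$ to $\varsigma^{(i)}(0)\Lambda(\zeta)^i$. Powers of affine functions span the polynomials, which are dense in $C^r(\mathbb B)$. Hence $G$ can be approximated arbitrarily well in $C^r(\mathbb B)$ by a field
$$G_0(\zeta)=\sum_{j=d+1}^kP_j\,\varsigma(\Lambda_j(\zeta)),$$
where $P_j\in\mathbb R^d$ and the $\Lambda_j$ are affine with $|\Lambda_j|<1/4$ on $2\mathbb B$. Choose $G_0$ strictly inward pointing and within $\eta/2$ of $G$. Adding zero terms, assume $k\ge2d$. For this $k$, fix $\epsilon$ as in Lemmas 2 and 3.

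*Step 2: reduction to $\mathcal H$.* For small $(c,L)$, the measure $\mu_\epsilon+\sigma_c+\sigma_L$ is positive with full support. Normalizing its mass only rescales time. By the two lemmas, (T2) applies at $\theta^\epsilon$, with center space $\mathcal H$ and parameter $(c,L)$.

Suppose that $|x|,|L|=O(s)$ and $|c|=O(s^2)$ as $s\to0$. Then $\Upsilon=O(s^2)$, and the field on the center manifold is
$$\dot x=c+Lx+\sum_ja_jQ(x_j)+O(s^3).\tag{9}$$
Indeed, the omitted terms are bounded by a constant times
$$|x|^3+|x||\Upsilon|+|\Upsilon|^2+|L|(|x|^2+|\Upsilon|)+|c|(|x|+|\Upsilon|).$$

Introduce coordinates on $H_j$ by
$$a_jx_j=x_{j1}(2,-1,-1)+x_{j2}\sqrt3\,(0,1,-1).$$
A direct computation shows that $a_jQ(x_j)$ has coordinates $(x_{j1}^2-x_{j2}^2,\,-2x_{j1}x_{j2})$.

*Step 3: choice of $c$ and $L$.* In this step $i\le d<j\le k$. Let $\delta>0$ be small and $\rho=\delta^{10}$. Rescale by
$$x_{i1}=\rho\delta^2\zeta_i,\qquad x_{j1}=\rho W_j,\qquad x_{i2}=\rho\delta^2U_i,\qquad x_{j2}=\rho\delta^2U_j.$$
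Choose the affine map $c+Lx$ with components
$$\begin{aligned}(c+Lx)_{i1}&=\rho\delta^3\sum_{j>d}(P_j)_i\,x_{j1},&(c+Lx)_{i2}&=\rho\,x_{d+i,2},\\(c+Lx)_{j1}&=-\rho\,x_{j1}+\rho^2\Lambda_j(\zeta),&(c+Lx)_{j2}&=-\rho\,x_{j2}-\rho\,x_{j-d,2}\,\mathbb I\{j\le2d\}.\end{aligned}$$
The diagonal blocks of $L$ are $0$ or $-\rho I$, so $L\in\mathcal L$. Both $L$ and $c$ are polynomial in $\delta$, with $L=O(\delta^8)$ and $c=O(\delta^{20})$.

On bounded sets of $(\zeta,W,U)$, the remainder in (9) is thus $O(\delta^{24})$. It is a $C^\ell$ function of $(\zeta,W,U,\delta)$, so it equals $\delta^{24}$ times a $C^{\ell-24}$ function. Here $\ell$ is as large as we wish. In the rescaled time $\rho t$, equation (9) becomes
$$\begin{aligned}\zeta'&=\delta\sum_{j>d}P_jW_j+O(\delta^2),\\W_j'&=W_j^2-W_j+\Lambda_j(\zeta)+O(\delta^2),\\U_i'&=U_{d+i}+O(\delta^2),\\U_j'&=-(1+2W_j)U_j-U_{j-d}\,\mathbb I\{j\le2d\}+O(\delta^2),\end{aligned}$$
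where each remainder is $\delta^2$ times a $C^{\ell-24}$ function.

*Step 4: reduction to $\mathbb B$.* At $\delta=0$, the equations for $(W,U)$ are at rest on the graph $W_j=\varsigma(\Lambda_j(\zeta))$, $U=0$. There, their Jacobian in $(W,U)$ is block diagonal, with blocks of the forms
$$2W_j-1,\qquad-(1+2W_j),\qquad\begin{pmatrix}0&1\\-1&-(1+2W_j)\end{pmatrix}.$$
All are Hurwitz, because $|W_j|<1/2$.

By (T3), for small $\delta>0$ there is an attracting invariant graph over a neighborhood of $\mathbb B$. On it, $\zeta'=\delta\tilde G(\zeta)$ with $\|\tilde G-G_0\|_{C^r}=O(\delta)$. For small $\delta$, the field $\tilde G$ points inward and is within $\eta$ of $G$.

Let $\Phi(\zeta)$ be the corresponding point of the center manifold, in the original weights. Since $\zeta$ is an affine function of $\Phi(\zeta)$, the map $\Phi$ is an embedding. Property 1 follows from invariance. Property 2 follows by transferring asymptotic stability first through (T3) and then through (T2). ∎

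### Proof of Corollary 1

Quadratic costs, and exponential costs with binary experts, admit strict Lyapunov functions. Their mean fields have no nonconstant periodic orbits, so these costs are not universal.

Suppose that $\varphi''$ and $\varphi^{(4)}$ are linearly dependent. Since $\varphi''\not\equiv0$, we have $\varphi^{(4)}=\lambda\varphi''$ for some $\lambda$. As $\varphi''\ge0$, either $\varphi$ is quadratic or
$$\varphi(m)=ae^{cm}+be^{-cm}+k_1m+k_0,\qquad a,b\ge0,\quad a+b>0,\quad c>0.\tag{10}$$

(a) A nondecreasing, nonnegative convex cost satisfies $\varphi'(-\infty)=0$. This excludes quadratics and forces $b=k_1=0$ in (10). Theorem 3 covers all other nondecreasing costs.

(b) Only the costs (10) remain to be treated. Multiply a binary vector $Z$ by an independent scalar that is uniform on $\{1,2\}$. The resulting mean field is that of $Z$ with the cost $\tilde\varphi(m)=(\varphi(m)+\varphi(2m))/2$. The function $\tilde\varphi''$ contains exponentials with rates of two different absolute values, so Theorem 3 applies to $\tilde\varphi$. ∎

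### Proof of Corollary 2

Apply Theorem 3 to the planar field $G(\zeta)=(\tfrac14-|\zeta|^2)\zeta+(-\zeta_2,\zeta_1)$. Its hyperbolic attracting cycle persists in $\tilde G$ and yields an asymptotically stable periodic orbit $\Gamma$ of $F^\mu$. Taking $n$ large and $\epsilon,\delta$ small in the construction, we may assume $\Gamma\subset(-m_0,m_0)^N$.

(a) An asymptotically stable compact invariant set has a smooth Lyapunov function on its basin [17]. After rescaling and truncation, we obtain a smooth $\mathcal V\ge0$ on $\mathbb R^N$, with bounded second derivatives, that vanishes exactly on $\Gamma$. The set $\{\mathcal V\le1\}$ is a compact subset of the basin, and $\langle\nabla\mathcal V,F^\mu\rangle\le0$ on it.

While $\mathcal V(\theta_t)<1$, Taylor's formula gives $\mathbb E[\mathcal V(\theta_{t+1})\mid\theta_t]\le\mathcal V(\theta_t)+C_0\gamma_t^2$ for a constant $C_0$. Optional stopping then yields
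$$\mathbb P\big(\exists\,t\ge t_0:\ \mathcal V(\theta_t)\ge1\ \big|\ \theta_{t_0}\big)\le\mathcal V(\theta_{t_0})+C_0\sum_{t\ge t_0}\gamma_t^2.\tag{11}$$
Outside the event in (11), (T1) shows that the limit set is almost surely a nonempty compact invariant subset of the basin. Such a set is contained in $\Gamma$, and by invariance it equals $\Gamma$. Taking $t_0=0$ proves (a).

(b) Fix $\theta^\circ\in\Gamma$. At any step there is positive probability that every agent $v$ polls nobody and draws $Z_v=\operatorname{sign}(\theta_v^\circ-\theta_{t,v})$, with either sign in case of a tie. Then $\theta_{t,v}Z_v\le\theta^\circ_vZ_v<m_0$, and so
$$|\theta_{t+1,v}-\theta_v^\circ|\le\max\big\{|\theta_{t,v}-\theta_v^\circ|-\gamma_t\psi(m_0),\ \gamma_t\|\psi\|_\infty\big\}.$$
Since $\sum_t\gamma_t=\infty$ and $\gamma_t\to0$, the path made of such steps converges to $\theta^\circ$. Each finite initial segment of this path has positive probability. Follow it up to a time $t_0$ at which the right side of (11) is less than $1$. ∎
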